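# Turbo Compressed Sensing of Stationary Signals without an Interleaver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether turbo compressed sensing with a partial discrete Fourier transform (DFT) matrix has an exact state evolution when the signal has memory and is not scrambled. We prove that it does, provided the extrinsic message is formed separately at each frequency. The result covers zero-mean weakly mixing stationary signals of finite variance, rows selected independently with a continuous positive density, Gaussian measurement noise, and Lipschitz sliding-window denoisers. At every fixed iteration, in the large-system limit, the denoiser sees the signal in independent colored Gaussian noise with a known spectrum. A scalar correction generally leaves this noise correlated with the signal. For phase-invariant signals with bounded spectral density, the best recursion that such denoisers can approach is that of Ma, Yuan and Ping, applied frequency by frequency.

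**Index Terms:** Compressed sensing, partial DFT matrix, extrinsic information, variable-density sampling, state evolution.

## I. Introduction

Turbo compressed sensing [1] recovers a signal with independent and identically distributed (i.i.d.) entries from random rows of the DFT matrix. Its key step is to form the extrinsic message of the denoiser in the frequency domain. It preceded orthogonal and vector approximate message passing [2], [3]. Their state evolution is now proved for rotationally invariant matrices [3], [4], also with non-separable denoisers [5]. For Fourier-type matrices, the proofs known to us use entrywise nonlinearities, together with random signs or permutations [6], [7], a random support with random phases [8], or a constant initial vector [9].

Signals with memory are usually scrambled first. Xue, Ma and Yuan [10] observed that state evolution fails for correlated signals and placed random signs before the DFT. Kuai *et al.* [11] used a random permutation, that is, an interleaver. Neither is readily available when the transform is performed physically, as in magnetic resonance imaging. For that setting, [12]–[14] model the effective noise as colored Gaussian and correct each wavelet subband separately. Experiments support this model, but we know of no proof.

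In this letter, we ask what the frequency-domain message of [1] should be for an unscrambled stationary signal. The answer is to cancel the whole mean frequency response of the denoiser, instead of one scalar. Vector-valued corrections are familiar from [12] and [15]. Our contribution is a proof, under Assumptions 1 and 2 below, that this one gives an exact colored state evolution at every fixed iteration. We also identify the optimal choice for phase-invariant signals with bounded spectral density.

## II. Problem Description

We observe
$$y=SF(x+n),\tag{1}$$
where $F$ is the $N\times N$ unitary DFT matrix, $S$ selects rows, and $n\sim\mathcal{CN}(0,\sigma^2I)$ with $\sigma^2>0$. The objects $x$, $n$ and $S$ are independent. Since $SFn$ is white, this is the measurement model of [1].

Indices are taken modulo $N$. We write $\chi(\theta)=e^{2\pi i\theta}$, $\langle c\rangle=N^{-1}\sum_bc_b$ and $\hat c(j)=\langle c_b\,\chi(-jb/N)\rangle$. The *spectrum* of a zero-mean stationary process $Y$ is the measure $s_Y$ on $[0,1)$ with $\mathrm E[Y_k\bar Y_0]=\int\chi(k\omega)s_Y(d\omega)$. We identify it with its density when one exists. All Gaussian processes are circularly symmetric.

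**Assumption 1.** Row $j$ is selected with probability $\delta(j/N)$, independently over $j$. The function $\delta$ is continuous and 1-periodic, with values in $(0,1]$.

**Assumption 2.** We have $x=(X_0,\dots,X_{N-1})$, where $X$ is a weakly mixing stationary process with zero mean and finite variance.

Weak mixing means that $H^{-1}\sum_{h=1}^{H}|\mathrm E[c_h\bar c_0]|\to0$ for the shifts $c_h$ of every zero-mean square-integrable function of $X$. It holds for i.i.d. processes, for hidden Markov processes with a finite irreducible aperiodic chain, and for filtered versions of these.

Let $c$ be $x$ itself, or a bounded zero-mean function of a fixed window sliding along $x$. Then
$$\max_j|\hat c(j)|\to0\quad\text{almost surely.}\tag{2}$$
Indeed, the Cauchy–Schwarz inequality gives $|\hat c(j)|^2\le H^{-2}\sum_{h,h'=1}^H|\langle c_{b+h}\bar c_{b+h'}\rangle|$. Apply the ergodic theorem and then let $H\to\infty$.

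### A. Turbo Algorithm with a Scalar Correction

For constant $\delta$, the algorithm of [1] has the form
$$r^t=x^t+\delta^{-1}F^HS^H(y-SFx^t),\qquad x^{t+1}=\frac{D_t(r^t)-\alpha_tr^t}{1-\alpha_t}.\tag{3}$$
Here $D_t$ is the denoiser, and $\alpha_t$ is the mean derivative of an output entry with respect to the same input entry.

The correction in (3) removes the same fraction of the input at every frequency. A denoiser that exploits memory, however, can pass different frequencies with different gains. Part of each measurement then returns to the linear step. Proposition 2 below quantifies the effect.

### B. Proposed Algorithm

*1) Module A:* With $\Delta=\mathrm{diag}(\delta(j/N))$, we use the density-compensated step, as in [12]:
$$r^t=x^t+F^H\Delta^{-1}S^H(y-SFx^t).\tag{4}$$
Let $B_j=1-\mathbf 1\{j\text{ selected}\}/\delta(j/N)$ and $\Psi=F^H\mathrm{diag}(B_j)F$. Then
$$r^t=x+n+\Psi(x^t-x-n).\tag{5}$$
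The $B_j$ are independent and bounded, with mean zero and variance $\beta(j/N)$, where $\beta=1/\delta-1$.

*2) Module B:* A *local denoiser* is a Lipschitz function applied to a sliding window of fixed length, $D(r)_b=D(r_{b-K},\dots,r_{b+K})$.

Let $W$ be stationary Gaussian noise, independent of $X$, with spectrum at least $\sigma^2$. Put $R=X+W$ and define, with Wirtinger derivatives,
$$a_k=\mathrm E\Big[\frac{\partial D}{\partial r_k}(R)\Big],\qquad a_k'=\mathrm E\Big[\frac{\partial D}{\partial\bar r_k}(R)\Big].$$
By Stein's lemma, the orthogonal projection of $D(R)_0$ onto the closed span of $1$ and all $W_k,\bar W_k$ is
$$\mathrm ED+\sum_ka_kW_k+\sum_ka_k'\bar W_k.\tag{6}$$
The white component of $W$ smooths the bounded derivatives of $D$. Hence $a_k$ and $a'_k$ depend continuously on the covariance of $W$ in the window.

We call $D$ *extrinsic for $W$* if $\mathrm ED=0$ and all $a_k,a_k'$ vanish. Write $(a*r)_b=\sum_ka_kr_{b+k}$ and $a(\omega)=\sum_ka_k\chi(k\omega)$. For any local $D$ and any finite filter $c$, the denoiser
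$$f(r)=c*\big(D(r)-\mathrm ED-a*r-a'*\bar r\big)\tag{7}$$
is extrinsic. When $\mathrm ED=0$ and $a'=0$, put $z^{pri}=Fr$ and $z^{post}=FD(r)$. Then (7) reads
$$z_j^{ext}=c(j/N)\big(z_j^{post}-a(j/N)\,z_j^{pri}\big).$$

*3) Overall Algorithm:* Start from $x^1=0$. Alternate (4) with $x^{t+1}=f_t(r^t)$, where $f_t$ is local and extrinsic for the noise $W^t$ defined next. The output is a final local denoiser applied to $r^t$. Each iteration takes $O(N\log N)$ operations.

## III. State Evolution

### A. Spectral State Evolution

The state is a pair of spectra. Set $v_1=s_X$ and
$$\tau_t=\frac{v_t+\sigma^2}{\delta}-v_t,\qquad v_{t+1}=\text{spectrum of }f_t(X+W^t)-X,\tag{8}$$
where $W^t$ is stationary Gaussian with spectrum $\tau_t$ and is independent of $X$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let each $f_t$ be local and extrinsic for $W^t$. For fixed $t$ and $L$, and every continuous function $\theta$ of at most quadratic growth,
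$$\frac1N\sum_b\theta\big((x_{b+k},r^t_{b+k})_{|k|\le L}\big)\to\mathrm E\,\theta\big((X_k,X_k+W^t_k)_{|k|\le L}\big)$$
in probability as $N\to\infty$.

The proof is in the Appendix. The next result shows what happens if part of the response is left uncancelled.

**Proposition 2.** Let Assumptions 1 and 2 hold. Suppose $f_1(r)=f^\circ(r)+h*r$, where $f^\circ$ is local and extrinsic for $W^1$ and $h$ is a finite filter. Then, for every fixed $k$, in probability,
$$\big\langle(r^2-x)_{b+k}\,\bar x_b\big\rangle\to-\int\chi(k\omega)\beta(\omega)h(\omega)\,s_X(d\omega).\tag{9}$$

*Proof.* By (5), $r^2-x$ is the error obtained with $f^\circ$, plus $\Psi(h*r^1)$. The first part contributes zero by Proposition 1. Since $r^1=(I-\Psi)(x+n)$, the second contributes
$$\sum_jB_j(1-B_j)\,h(j/N)\chi(kj/N)\,(\hat x(j)+\hat n(j))\overline{\hat x(j)}.$$
Given $x$ and $n$, its variance is at most $C\max_j|\hat x(j)|^2\langle|x+n|^2\rangle$, which vanishes by (2).

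For the mean, note that $\mathrm E[B_j(1-B_j)]=-\beta(j/N)$. The measure with mass $(\hat x(j)+\hat n(j))\overline{\hat x(j)}$ at $j/N$ has bounded total variation. Its Fourier coefficients tend to those of $s_X$ by the ergodic theorem. This gives (9). ∎

For the scalar correction (3), with $\mathrm ED=0$ and $a'=0$, we have $h(\omega)=(a(\omega)-a_0)/(1-a_0)$. Suppose $\delta<1$ and $s_X$ has a positive density. Then the noise is correlated with the signal at the second iteration unless $a(\omega)$ is constant.

### B. Optimal Extrinsic Denoisers

**Assumption 3.** $X$ has a bounded spectral density, and $e^{i\vartheta}X$ has the law of $X$ for every real $\vartheta$.

For a bounded noise density $\tau\ge\sigma^2$, let $m[\tau]$ be the spectrum of the error $X-\mathrm E[X\mid X+W]$. Starting from $v_1^*=s_X$, define
$$\tau_t^*(\omega)=\frac{v^*_t(\omega)+\sigma^2}{\delta(\omega)}-v_t^*(\omega),\qquad\frac1{v^*_{t+1}(\omega)}=\frac1{m[\tau_t^*](\omega)}-\frac1{\tau_t^*(\omega)},\tag{10}$$
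with $v^*_{t+1}=0$ where $m=0$. This is the recursion of [1, Proposition 1] at each frequency. Frequencies interact only through $m[\cdot]$.

**Proposition 3.** Let Assumptions 1–3 hold and fix $t$.

1. Every choice of extrinsic local denoisers gives $\tau_t\ge\tau_t^*$.
2. Suitable choices bring $\tau_t$ arbitrarily close to $\tau_t^*$ in total variation.

Consequently, the infimum of the limiting mean-square error (MSE) of the algorithm after $t$ iterations is $\int m[\tau_t^*]\,d\omega$.

*Proof.* Fix $\tau$ and write $\hat X=\mathrm E[X\mid R]$, $\Xi=X-\hat X$ and $m=m[\tau]$. The process $\Xi$ is orthogonal, at all lags, to every square-integrable function of $R$. Comparing with the Wiener filter gives $m\le s_X\tau/(s_X+\tau)$. So $m$ has a density, and $a=m/\tau$ is bounded away from 1.

Since $W=R-\hat X-\Xi$, the cross-spectrum of $\Xi$ and $W$ is $-m$. That of $\hat X$ and $W$ is therefore $m$. Treating functions of $\omega$ as filters, put
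$$f^*=\frac{\hat X-aR}{1-a},\qquad\text{so that}\qquad f^*-X=-\frac{\Xi+aW}{1-a}.\tag{11}$$
Then $f^*$ is orthogonal to $W$. Its error spectrum is
$$\frac{m-2am+a^2\tau}{(1-a)^2}=\Big(\frac1m-\frac1\tau\Big)^{-1}\le s_X.$$
In particular, all $\tau_t^*$ are bounded.

For part 1, let $f$ be extrinsic for a noise $W'$ whose spectrum is at least $\tau$. Write $W'=W+W''$ with independent Gaussian terms, and let $d=f(X+W')-f^*$. As a function of $(R,W'')$, $d$ is orthogonal to $\Xi$. By Stein's lemma it is also orthogonal to $W$, and hence to $f^*-X$ by (11). The error spectrum of $f$ thus exceeds that of $f^*$ by $s_d\ge0$. Since $\tau_t=\beta v_t+\sigma^2/\delta$ is nondecreasing in $v_t$, induction proves part 1.

For part 2, take $\tau=\tau_t^*$ and choose a local $D$ within $\epsilon$ of $f^*$ in $L^2$. By phase invariance, $f^*$ is also orthogonal to $1$ and to all $\bar W_k$. Hence (6) has norm at most $\epsilon$, which gives
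$$|\mathrm ED|^2+\sigma^2\sum_k(|a_k|^2+|a'_k|^2)\le\epsilon^2.$$
As $R$ has bounded spectral density, (7) with the identity filter $c$ lies within $C\epsilon$ of $f^*$.

Now keep $D$ fixed and form (7) for the actual noise $W'=W+W''$. By part 1 and induction, the variance of $W''$ can be made arbitrarily small, so the distance to $f^*$ can be kept below $2C\epsilon$. Spectra of jointly stationary $Y,Y'$ differ in total variation by at most $\|Y_0-Y'_0\|_2(\|Y_0\|_2+\|Y'_0\|_2)$. This completes the induction.

The MSE statement follows from Proposition 1 and the density of local functions in $L^2$. ∎

### C. Fixed Points

Under Assumptions 1–3, $\tau_t^*$ decreases to the largest bounded solution $\tau\ge\sigma^2$ of
$$1-\delta(\omega)=\Big(1-\frac{\sigma^2}{\tau(\omega)}\Big)\Big(1-\frac{m[\tau](\omega)}{\tau(\omega)}\Big).\tag{12}$$

To see this, note that the argument for part 1 also applies when $f$ is the ideal estimator (11) built for $W'$. That estimator is orthogonal to $W$ because $\mathrm E[W\mid X,W']$ is linear in $W'$. So the map (10) is monotone. Since $v^*_2\le v_1^*$, the sequence decreases to some $\tau$. It dominates every fixed point, because a fixed point has $v\le s_X$.

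Next, $m[\tau_t^*]\ge m[\tau]$. Applying a nearly optimal local estimator for $\tau$ shows that $\int m[\tau_t^*]\to\int m[\tau]$. We may therefore pass to the limit in (10), and eliminating $v$ gives (12).

Equation (12) also shows how a sampling density can replace a scrambler. The scalar recursion for rotationally invariant matrices with orthonormal rows [5] has constant $\tau$, with $m[\tau]$ replaced by its integral. Let $\tau$ be one of its fixed points at measurement ratio $\bar\delta$, and define $\delta(\omega)$ by (12). The right side is affine in $m$, so $\int\delta=\bar\delta$. If this $\delta$ is continuous and (12) has no larger solution, the unscrambled algorithm approaches the same MSE at the same measurement ratio.

## IV. Examples

*1) Clustered support:* Let $X_b=A_b\xi_b$, where $A$ is a weakly mixing binary process and the $\xi_b$ are i.i.d. complex Gaussian, independent of $A$. Take $\delta$ constant. Suppose each local denoiser satisfies
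$$D\big((e^{i\vartheta_k}r_k)_k\big)=e^{i\vartheta_0}D(r)$$
for all phases $\vartheta_k$, as a windowed posterior mean in white noise does.

With white noise, the law of $(X,W)$ is invariant under separate rotations of the coordinates. Hence $\mathrm ED=0$, $a'=0$, and $a_k=0$ for $k\ne0$. The error of the scalar-corrected denoiser is again white. So (3), with $\alpha_t=a_0\neq1$, obeys its scalar state evolution, and no interleaver is needed for this as $N\to\infty$. For i.i.d. $A$ and $K=0$, this recovers the recursion of [1], with the variances set to their predicted values.

*2) Gaussian signal:* If $X$ is Gaussian with bounded spectral density, then $m=s_X\tau/(s_X+\tau)$. Thus $v_t^*=s_X$ for all $t$, and iterating gains nothing. This mirrors the observation in [1] that time-domain extrinsic messages vanish for i.i.d. signals.

## V. Conclusion and Discussions

Under Assumptions 1 and 2, random row selection alone yields an exact state evolution for signals with memory, once the denoiser is extrinsic at every frequency. The results concern a fixed number of iterations and exclude signals with periodic components. Proposition 3 gives optimality among extrinsic local denoisers. We have not shown that a solution of (12) gives the Bayes-optimal error.

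## Appendix: Proof of Proposition 1

We expand polynomial iterations over trees and then approximate, following the general plan of [16], [6], [7], [9]. Random signs and permutations are unavailable here. Lemma 1 takes their place, by bounding a tree average with a single Fourier coefficient. It is a statement of "true complexity one" in the sense of [17].

Realize $n$ as an initial segment of a white Gaussian process $Z$. Put $U=(X,Z)$ and $u=(x,n)$. The process $U$ is weakly mixing, so (2) holds for bounded zero-mean window functions of $u$. With $g^t=r^t-x-n$, equation (5) becomes
$$g^t=\Psi\varphi_t(u,g^{t-1}),\tag{13}$$
where $\varphi_1=-x-n$ and $\varphi_{t+1}(u,g)=f_t(x+n+g)-x-n$.

Let $G^t$ be stationary Gaussian and independent of $U$, with spectrum $\beta$ times that of $\varphi_t(U,G^{t-1})$. By induction, $Z+G^t$ has the law of $W^t$. Indeed, Stein's lemma shows that $f_t(X+Z+G^t)$ is uncorrelated with $Z$, so $\varphi_{t+1}$ has spectrum $v_{t+1}+\sigma^2$. Moreover, at $(U,G^{t-1})$,
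$$\mathrm E\varphi_t=0,\qquad\mathrm E\frac{\partial\varphi_t}{\partial g_k}=\mathrm E\frac{\partial\varphi_t}{\partial\bar g_k}=0\quad\text{for all }k.\tag{14}$$

It suffices to show that the empirical law of each fixed window of $(u,g^t)$ tends in probability to that of $(U,G^t)$, in the Wasserstein-2 distance.

### A. Two Lemmas on Forests

Consider a rooted forest with oriented edges, and a partition $\pi$ of the edges into *blocks* of size at least two. A *flow* assigns a number to each edge. Its *divergence* $\xi_p$ at vertex $p$ is inflow minus outflow. On a forest, the divergence determines the flow.

A flow is *balanced* if it is constant on every block. A path is *closed* if the unit flow along it is balanced, and its endpoints are then *equivalent*. This is an equivalence relation, since flows add. A closed path contains every block that it meets. Hence the intersection of two closed paths is closed. A vertex is *isolated* if it is equivalent to no other vertex.

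**Lemma 1.** Attach a function $c_p:\mathbb Z_N\to\mathbb C$ to each vertex and an integer $d_J$ to each block. Let $\Lambda$ be the average of $\prod_pc_p(b_p)$ over all positions $b_p\in\mathbb Z_N$ satisfying
$$\sum_{e\in J}\big(b_{\mathrm{head}(e)}-b_{\mathrm{tail}(e)}\big)=d_J\quad\text{for every block }J.\tag{15}$$
If $w$ is isolated, then
$$|\Lambda|\le C\,\|\hat c_w\|_\infty\prod_{p\ne w}\|c_p\|_\infty,$$
where $C$ depends only on the forest and $\pi$.

*Proof.* For a nonempty set $V$ of pairwise inequivalent vertices, let $\mathcal K(V)$ be the space of real balanced flows with divergence supported in $V$. We first show that
$$2\dim\mathcal K(V)\le|V|-1.\tag{16}$$

Start with the space of all real flows with divergence supported in $V$. Its dimension is at most $|V|-1$. While some flow in the current space is nonconstant on some block, pass to the subspace of flows vanishing on that block.

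Each step lowers the dimension of the balanced subspace by at most one. When it does so, the restrictions to the block include a nonzero constant vector and a nonconstant vector. The full dimension then drops by at least two.

The final space consists of all flows on a subforest with divergence supported in $V$, and all of them are balanced. If one were nonzero, a component of its support would have two leaves, both in $V$. The unit flow between them would lie in the final space, making them equivalent. So the final space is zero, and (16) follows.

Now translate the $c_p$ so that every $d_J=0$. This is possible because the edge increments in a forest can be chosen freely. Equivalent vertices then have equal positions. Let $V_0$ contain one vertex from each class, and let $C_p$ be the product of the functions in the class of $p$. Fourier expansion gives
$$\Lambda=\sum\prod_{p\in V_0}\hat C_p(\xi_p),\tag{17}$$
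where the sum is over balanced $\mathbb Z_N$-valued flows with divergence supported in $V_0$.

Edmonds' theorem [18] states that a finite family $\mathcal E$ of vectors of rank $k$ contains two disjoint bases if
$$|\mathcal E\setminus A|\ge2(k-\mathrm{rank}\,A)\quad\text{for all }A\subseteq\mathcal E.$$
Apply it to the functionals $\xi_p$, $p\in V_0\setminus\{w\}$, on $\mathcal K(V_0)$. Those indexed by $A$ have common kernel $\mathcal K(V_0\setminus A)$. So (16) shows that the family has full rank and satisfies the condition. Let $I_1,I_2$ be disjoint bases.

An integer matrix of full column rank has a kernel modulo $N$ of size bounded independently of $N$. Hence each map sending a flow in (17) to $(\xi_p)_{p\in I_l}$ is at most $C$-to-one. Bound the factors outside $I_1\cup I_2$, including $\hat C_w=\hat c_w$, by their suprema. The Cauchy–Schwarz inequality and Parseval's identity bound the remaining sum by $C\prod_{p\in I_1\cup I_2}\langle|C_p|^2\rangle^{1/2}$. ∎

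We next define two notions recursively. A *bud* is a block of two sibling edges, one directed toward their parent and one away from it, such that $\pi$ restricts to a regular partition of the tree formed by gluing the two subtrees below them at their roots. The partition is *regular* if every edge at a root belongs to a bud. A forest without edges is regular.

By induction on depth, attaching or deleting a bud, with everything below it, does not affect regularity.

**Lemma 2.** If $\pi$ is not regular, some isolated non-root vertex has at most one child edge that is not in a bud.

*Proof.* We use induction on the number of edges. A *branch* at a non-root vertex $w$ consists of $w$ and its descendants, possibly omitting those reached through one child edge. Call it *sealed* if its edges form a union of blocks and none of its vertices is equivalent to a vertex outside it.

A sealed branch suffices. If it is regular, every nontrivial path from $w$ inside it uses just one edge of a bud at $w$. So $w$ is isolated and is the required vertex. Otherwise, apply the induction hypothesis to the branch.

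Suppose first that some edge lies on no closed path. Choose one with no such edge below it. The subtree below it is sealed: no closed path leaves it, and each of its edges lies on a closed path, together with its whole block.

Otherwise, take a shortest nontrivial closed path $P$. Every closed path contains all edges of $P$ or none. Suppose an interior vertex $w$ of $P$ has its parent edge on $P$. Form the branch at $w$ that omits the child edge on $P$. A path that starts in this branch and leaves it uses exactly one of the two edges of $P$ at $w$, so it is not closed. Since every edge lies on a closed path, the branch is sealed.

In the remaining case, $P$ is a block of two sibling edges, one directed toward the parent and one away. Let $T_2$ be the tree glued from the two subtrees below them. Let $T_1$ be the forest left after deleting both edges and subtrees. A closed path uses both edges or neither. So $\pi$ restricts to $T_1$ and $T_2$, and their isolated non-root vertices are isolated in the original forest.

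If $T_2$ is not regular, apply the induction hypothesis to it. If it is regular, then $P$ is a bud and $T_1$ is not regular. The vertex supplied by $T_1$ keeps its property when the bud is reattached. ∎

### B. Polynomial Iterations

A *local polynomial* is a polynomial in finitely many $g_k,\bar g_k$ whose coefficients are bounded continuous functions of a window of $u$.

**Lemma 3.** Consider (13) with local polynomials $\varphi_t$ satisfying (14), where $\varphi_1$ does not involve $g$ and the $G^t$ are defined from these $\varphi_t$. Suppose $1/\delta$ is a trigonometric polynomial. Then $\langle P(u,g^t)\rangle\to\mathrm EP(U,G^t)$ in probability for every local polynomial $P$.

*Proof.* Condition on $U$. We have $\Psi_{bb'}=\psi(b-b')$, where
$$\psi(d)=N^{-1}\sum_jB_j\chi(jd/N),\qquad\overline{\psi(d)}=\psi(-d).$$
Expand $\langle P(u,g^t)\rangle$ into a finite sum over rooted trees. Each vertex chooses a monomial, carries its coefficient $c_p$, and has one child for each factor. Factors $g_k$ give edges directed toward the parent, and factors $\bar g_k$ give edges directed away. The squared modulus expands in the same way over forests of two trees.

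The $m$th cumulant of $B_j$ is a polynomial in $1/\delta(j/N)$, so it is a finite sum $\sum_d\kappa_{m,d}\chi(jd/N)$. Therefore
$$\mathrm{cum}\big(\psi(d_1),\dots,\psi(d_m)\big)=N^{1-m}\sum_d\kappa_{m,d}\,\mathbf 1\{d_1+\dots+d_m+d\equiv0\}.\tag{18}$$
The moment–cumulant formula expresses the expectation of a forest as a sum over edge partitions. Singleton blocks contribute zero. The number of solutions of (15) is $N^{\#\text{vertices}-\#\text{blocks}}$, which exactly cancels the powers of $N$. So each partition contributes a fixed finite combination of the averages in Lemma 1.

Consider a bud on the factors $g^s_k$ and $\bar g^s_{k'}$. By (18), its two lower vertices are at offset $k-k'+d$, with weight $\kappa_{2,d}$. Their common translation is averaged freely, whatever the position of the parent. The sum over all such buds is therefore a number $\rho_s^N(k-k')$. It equals the sum over $d$ of $\kappa_{2,d}$ times the contribution of regular partitions to
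$$\mathrm E\big\langle\varphi_s(u,g^{s-1})_{b+k-k'+d}\;\overline{\varphi_s(u,g^{s-1})_b}\big\rangle.$$

The regular contribution of a monomial is the site average of its coefficient times a sum of products of $\rho^N_s$. This sum runs over matchings of its $g$ factors with its $\bar g$ factors, which is Wick's formula. By the ergodic theorem and induction on $s$, we obtain $\rho^N_s(k)\to\mathrm E[G^s_k\bar G^s_0]$. The regular contributions to the first two moments thus tend to $\mathrm EP$ and $|\mathrm EP|^2$.

Group the other partitions by their *skeleton*, which is what remains after deleting all buds and everything below them. A skeleton has no buds. Each original term arises exactly once by attaching buds to its skeleton.

Summing over these attachments contracts the deleted factors at each vertex by Wick's formula. Up to uniform $o(1)$ errors in the coefficients, this replaces $\varphi_s(u,g)$ by $\mathrm E_G\,\varphi_s(u,g+G^{s-1})$. By (14), the constant and linear coefficients of this polynomial are bounded zero-mean window functions of $u$. They therefore satisfy (2).

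By Lemma 2, each of these skeletons has an isolated non-root vertex with at most one child. Up to conjugation, its weight is one of the coefficients just described. Lemma 1 shows that the term vanishes. Thus the conditional mean converges and the conditional variance tends to zero. ∎

Gaussian laws are determined by their moments, and $\langle|u|^2\rangle$ converges. Hence Lemma 3 gives Wasserstein-2 convergence of the empirical window laws. By uniform integrability, it also gives convergence for continuous window functions bounded by $C(1+|u|^2+|g|^q)$, for any fixed $q$.

### C. Lipschitz Iterations

Choose $\delta^\ell\le\delta$ such that $1/\delta^\ell$ is a trigonometric polynomial converging uniformly to $1/\delta$. Keep each selected row independently with probability $\delta^\ell/\delta$, and call the resulting operator $\Psi^\ell$. For any vector $q$ determined by $S$ and $u$,
$$\mathrm E\big[\|(\Psi-\Psi^\ell)q\|^2\mid S,u\big]\le C\,\|1/\delta^\ell-1/\delta\|_\infty\|q\|^2.\tag{19}$$

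We construct local polynomials $\varphi_t^\ell$ recursively, with iterates $g^{t,\ell}$ under $\Psi^\ell$ and Gaussian processes $G^{t,\ell}$. Suppose the covariances of $G^{t-1,\ell}$ tend to those of $G^{t-1}$.

Choose a local polynomial within $1/\ell$ of $\varphi_t$ in $L^2(U,G^{t-1,\ell})$. Subtract its affine projection (6), taken with respect to $G^{t-1,\ell}$. The result $\varphi_t^\ell$ satisfies (14) exactly. The corresponding projection of $\varphi_t$ tends to zero, by (14) and the continuity noted after (6). Therefore
$$\mathrm E\big|(\varphi_t^\ell-\varphi_t)(U,G^{t-1,\ell})\big|^2\to0.\tag{20}$$

Since $\varphi_t$ is Lipschitz, the autocovariances of $\varphi^\ell_t(U,G^{t-1,\ell})$ converge to those of $\varphi_t(U,G^{t-1})$. Their spectra thus converge weakly. As $\beta$ is continuous, the covariances of $G^{t,\ell}$ tend to those of $G^t$, which continues the recursion.

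Finally, with constants independent of $N$ and $\ell$,
$$\begin{aligned}\|g^t-g^{t,\ell}\|\le{}&\|(\Psi-\Psi^\ell)\varphi_t(u,g^{t-1})\|+C\|g^{t-1}-g^{t-1,\ell}\|\\&+C\|(\varphi_t-\varphi_t^\ell)(u,g^{t-1,\ell})\|.\end{aligned}$$
Divide by $\sqrt N$, let $N\to\infty$, and then let $\ell\to\infty$. The first term vanishes in probability by (19), the second by induction, and the third by Lemma 3 and (20). The Wasserstein-2 convergence for $(u,g^{t,\ell})$ therefore passes to $(u,g^t)$. This proves Proposition 1. ∎
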